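\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amssymb,mathtools,algorithm,enumerate,hyperref}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the round optimality of the Difference-of-Convex Algorithm (DCA) for nonsmooth problems under limited communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the round optimality of the DCA}
\institute{}
\maketitle

\begin{abstract}
We ask whether the DCA makes the best possible use of a nonsmooth decomposition $f=f_1-f_2$. With $N$ subgradients of $f_2$, it finds a point whose criticality gap is at most $\Delta/(N+1)$, where $\Delta$ bounds the initial objective error. We compare it with all randomized protocols in which two parties, each holding one component and having unlimited computing power, communicate for $N$ rounds. For $\Lambda$-Lipschitz components on the unit cube, $\Delta=1$, and any fixed dimension $n\ge2$, we prove that there is a threshold exactly at the DCA bound. Every fixed accuracy above $1/(N+1)$ is reached by the DCA with messages of $O(\log\Lambda)$ bits. Every fixed accuracy below it costs $\Lambda^{\Theta(1/N)}$ bits as $\Lambda\to\infty$. The lower bound holds for piecewise linear functions of two variables, and the matching upper bound comes from a new batched version of the DCA. There is no such threshold in dimension one. In high dimension the threshold persists for bounded $\Lambda$, and crossing it costs exponentially many bits in $n$.
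\end{abstract}

\section{Introduction}

The subject of this paper is the difference-of-convex (DC) problem
\begin{align}\label{P}
\min\ & f(x):=f_1(x)-f_2(x)\\
\nonumber\text{s.t.}\ & x\in Q:=[0,1]^n,
\end{align}
where $f_1:Q\to\mathbb R$ and $f_2:\mathbb R^n\to\mathbb R$ are convex and Lipschitz. Neither function needs to be differentiable. We put $f_1=\infty$ outside $Q$ and write $f^\star$ for the optimal value.

The standard method for \eqref{P} is the DCA \cite{TaoAn,LeThi}, recalled in Algorithm \ref{Alg}.

\begin{algorithm}
\caption{DCA}\label{Alg}
Given $x^1\in Q$, repeat for $k=1,2,\ldots$:
\begin{enumerate}
\item Obtain $g^k\in\partial f_2(x^k)$.
\item Let $x^{k+1}$ minimize $f_1-\langle g^k,\cdot\rangle$.
\end{enumerate}
\end{algorithm}

Abbaszadehpeivasti, de Klerk and Zamani \cite{AKZ} observed that, without smoothness, the distance between the subgradients of $f_1$ and $f_2$ need not tend to zero along the iterates. They used instead the decrease in the convex subproblem. Define the \emph{criticality gap} by
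\[
T(x,g):=\max_{z\in Q}\{f_1(x)-f_1(z)-\langle g,x-z\rangle\},\qquad
T(x):=\min_{g\in\partial f_2(x)}T(x,g).
\]
Then $T(x)\ge0$, with equality exactly when $\partial f_1(x)\cap\partial f_2(x)\neq\emptyset$.

\begin{theorem}[Section 4 in \cite{AKZ}]\label{thm:old}
The iterates of Algorithm \ref{Alg} satisfy
\[
\min_{1\le k\le N}T(x^k,g^k)\le\frac{f(x^1)-f^\star}{N}.
\]
\end{theorem}

Scale the problem so that $f(x^1)-f^\star\le1$. Then $N$ subgradients suffice to find a point with $T(x)\le1/(N+1)$: if the test $T(x^k,g^k)\le1/(N+1)$ fails for all $k\le N$, then $x^{N+1}$ is such a point.

Yurtsever and Sra \cite{YS} obtained the rate of Theorem \ref{thm:old} by viewing the DCA as a Frank--Wolfe method. Rotaru et al.\ \cite{RPG} refined the rates of \cite{AKZ} under curvature assumptions, and Gratton and Toint \cite{GT} gave further examples of slow convergence. Boosted and secant variants are analyzed in \cite{AKT,An}. These works concern particular methods. Lower bounds for whole classes of methods are known for other notions of stationarity; see, e.g., \cite{CDHS,ZHTS,Kor}. They assume a local oracle for $f$, so they do not cover the DCA, which minimizes a convex function globally at every step.

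We ask whether \emph{any} way of handling the two components separately can improve on Theorem \ref{thm:old}. To avoid choosing a list of admissible operations, we use a two-party communication model, as Tsitsiklis and Luo \cite{TL} did for convex problems. Alice knows $f_1$, Bob knows $f_2$, and their local computations are free. In one \emph{round}, Alice sends a message and Bob replies. After $N$ rounds, Alice outputs a point. A DCA iteration is one round, in which Alice sends $x^k$ and Bob returns $g^k$. A proximal step on $f_2$, a batch of parallel evaluations, or the global solution of a nonconvex subproblem built from $f_2$ and Alice's message is also one round.

Let $C_n(N,\epsilon,\Lambda)$ be the least total number of bits with which an $N$-round randomized protocol achieves $T(x)\le\epsilon$, with probability at least $2/3$, on every problem with $\Lambda$-Lipschitz components and $f(x^1)-f^\star\le1$. Our main result is the following.

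\begin{theorem}\label{thm:main}
Let $N\ge1$, $\Lambda\ge2$ and $\epsilon,\delta\in(0,1)$.
\begin{enumerate}[i)]
\item If $\epsilon\ge\frac{1+\delta}{N+1}$, then $C_n(N,\epsilon,\Lambda)=O(nN\log(nN\Lambda/\delta))$. This is achieved by the DCA with rounded messages.
\item If $\epsilon\le\frac{1-\delta}{N+1}$ and $n\ge2$, then
\[
C_n(N,\epsilon,\Lambda)\ge\frac{\delta^{1/6}}{200}\,\Lambda^{1/(6N+6)}-2.
\]
This holds even if both components are piecewise linear.
\item For every $\epsilon$, one has $C_n(N,\epsilon,\Lambda)\le c(n,N,\epsilon)\,\Lambda^{4n^2/N}\log\Lambda$, where the factor $c(n,N,\epsilon)$ does not depend on $\Lambda$.
\item In dimension one, $C_1(1,\epsilon,\Lambda)=O(2^{2/\epsilon}\log(\Lambda/\epsilon))$.
\end{enumerate}
\end{theorem}

Thus, for every $N$ and already in the plane, no method whose messages have length polynomial in $\log\Lambda$ can improve the DCA guarantee by any fixed factor, uniformly in $\Lambda$. The bound in $ii)$ is informative only when $\Lambda$ is at least exponential in $N$. Part $iii)$ shows that an exponent of order $1/N$ is the correct one in fixed dimension.

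\subsection*{Outline and further contributions of this paper}

The lower bounds are reductions from pointer chasing \cite{NW}. We prove the version that we need in Section \ref{sec:pre}, by adapting the argument of Mao et al.\ \cite{MYZ}, which builds on \cite{GPW}. Communication lower bounds for local search and for equilibria of potential games were given in \cite{BDN,BR}. The closest geometric precedents are the nested planar constructions of Chan and Chen \cite{CC} and Assadi et al.\ \cite{AKaZ} for linear programming, which also give exponents inversely proportional to the number of passes or rounds. The new task here is to keep the gap at nearly a $1/(N+1)$ share of the total decrease at \emph{every} point that does not disclose the solution.

Section \ref{sec:plane} proves parts $i)$ and $ii)$ of Theorem \ref{thm:main}. It also gives a version of $ii)$ for parallel subgradient and proximal oracles in exact real arithmetic. Section \ref{sec:batch} proves parts $iii)$ and $iv)$. Section \ref{sec:high} treats high dimension. There we also find the exact threshold for a weaker termination criterion, which allows approximate subgradients of both components.

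\section{Basic Definitions and Preliminaries}\label{sec:pre}

Norms are Euclidean, logarithms are natural, and $\co$ denotes the convex hull. The constants in $O(\cdot)$ are absolute in Theorem \ref{thm:main} and in what follows.

\begin{definition}
Given $x^1\in Q$, the class $\mathcal D_n(\Lambda)$ consists of the pairs $(f_1,f_2)$ in \eqref{P} that are $\Lambda$-Lipschitz on $Q$ and on $\mathbb R^n$, respectively, and satisfy $f(x^1)-f^\star\le1$.
\end{definition}

Both parties know $n,N,\epsilon,\Lambda$ and $x^1$, and they share random coins. Each message is a self-delimiting bit string, and may be any function of the sender's input, the coins and the earlier messages. The output is any point of $Q$ determined by Alice's information. The \emph{cost} of a protocol is the largest possible total length of its messages. In $C_n(N,\epsilon,\Lambda)$ we take the worst starting point $x^1$. All protocols that we use for upper bounds are deterministic.

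The subgradient inequality gives, for $g\in\partial f_2(x)$ and $z\in Q$,
\begin{equation}\label{descent}
f(x)-f(z)\ge f_1(x)-f_1(z)-\langle g,x-z\rangle,
\quad\text{so}\quad T(x,g)\le f(x)-f^\star.
\end{equation}

\subsection{Rounded queries}

For $\xi\in(0,1)$, the \emph{$\xi$-grid} is the uniform grid on $Q$ with mesh $1/\lceil6n^2\Lambda/\xi\rceil$. Every point of $Q$ is within distance $\xi/(6n^{3/2}\Lambda)$ of it. In a \emph{query}, Alice names a point $x$, which is a grid point or $x^1$. Bob selects $g\in\partial f_2(x)$ and returns $\tilde g$ with $\|\tilde g-g\|\le\xi/\sqrt n$. This takes $O(n\log(n\Lambda/\xi))$ bits.

Alice then knows the convex model
\[
\psi(z):=f_1(z)-f_2(x)-\langle\tilde g,z-x\rangle
\]
up to an additive constant. It is $3\Lambda$-Lipschitz on $Q$, so some grid point minimizes it to within $\xi$. Since $Q$ has diameter $\sqrt n$,
\begin{equation}\label{round}
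f\le\psi+\xi\ \text{ on }Q,\qquad \min_Q\psi=f(x)-T(x,\tilde g),\qquad |T(x,\tilde g)-T(x,g)|\le\xi.
\end{equation}

\subsection{The pointer chasing problem}

Put $D=2N+1$ and consider the tree of words of length at most $D$ over $\{1,\ldots,M\}$. The leaves are the words of length $D$. An internal node belongs to Bob if its length is even, and to Alice otherwise. Every internal node $v$ has a pointer $\pi_v\in\{1,\ldots,M\}$, known only to its owner. Following the pointers from the root gives the \emph{true path}, which ends in a leaf $s^*$.

Let $S_A$ be the set of leaves whose path obeys the pointer at every node of Alice that it visits. Define $S_B$ in the same way for Bob. Alice knows $S_A$, Bob knows $S_B$, and both sets contain $s^*$. We will use the following parity property:
\begin{equation}\label{parity}
\begin{aligned}
&s\in S_A\setminus\{s^*\}\text{ first differs from $s^*$ at an odd position},\\
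&t\in S_B\setminus\{s^*\}\text{ first differs from $s^*$ at an even position}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:pc}
Let the pointers be independent and uniformly distributed. After an $N$-round protocol of cost $C$, Alice can name $s^*$ with probability at most $8(C+1)/M$.
\end{lemma}

\begin{proof}
By averaging, we may fix all coins. We reveal information about the inputs in steps, each of which concerns only one party. Given the history, the inputs are therefore uniform on a product set $\mathcal A\times\mathcal B$.

Some nodes will be declared \emph{fixed}, and their pointers are determined by the history. The other internal nodes are \emph{free}. The \emph{frontier} is the first free node on the true path, or $s^*$ if there is none; it is determined by the history. Call a party \emph{spread} if each of its free pointers takes each value with conditional probability at most $8/M$. Initially all internal nodes are free and both parties are spread.

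For each of the $2N$ messages in turn, we perform three steps.
\begin{enumerate}
\item While the frontier is an internal node of the sender, reveal its pointer and fix it.
\item Reveal the message, bit by bit.
\item While the sender has a free node $v$ and a value $c$ such that $\pi_v=c$ has conditional probability $p>8/M$, reveal whether $\pi_v=c$. If so, fix $v$ and \emph{mark} it.
\end{enumerate}
Step 3 terminates, because each test fixes a node or shrinks a finite set. It leaves the sender spread, and the three steps do not affect the other party. Hence both parties are spread before each message is processed. After the last message, we perform Step 1 once more, for Alice.

We first bound the number of marks. The quantity
\[
\Phi=(\text{number of free nodes})\log M-\log(|\mathcal A||\mathcal B|)
\]
is nonnegative and is initially zero. Revealing a random variable lowers $\log(|\mathcal A||\mathcal B|)$, in expectation, by its conditional entropy. So Step 1 does not increase $\Phi$ in expectation, and each message bit increases it by at most $\log2$ in expectation. For a test in Step 3, the expected change is
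\[
-p\log p-(1-p)\log(1-p)-p\log M\le p\log\frac{e}{pM}\le-p,
\]
because $pM>e^2$. The test creates a mark with probability $p$. Summing over all steps, the expected number of marks is at most $C$.

Consider the moment when a node $v$ is marked. The frontier is then a leaf or a free node $w$ of the other party. As $v$ was free, it does not precede the frontier on the true path. It can therefore lie on that path only if it is a proper descendant of $w$ and $\pi_w$ has one particular value. The owner of $w$ is spread, so this has conditional probability at most $8/M$. Consequently, the true path contains a marked node with probability at most $8C/M$.

If it contains none, each execution of Step 1 advances the frontier by at most one level. The first execution does not advance it, since the root belongs to Bob. The final frontier then has depth at most $2N$. Thus the final frontier is a leaf with probability at most $8C/M$.

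For every other final history, the frontier is a free node of Bob, who is spread. Alice's answer is conditionally independent of Bob's input, so it is correct with conditional probability at most $8/M$.
\qed
\end{proof}

\section{Optimality of the DCA in the plane}\label{sec:plane}

We first check that the DCA tolerates rounding.

\medskip\noindent{\it Proof of Theorem \ref{thm:main} i).}
Take $\xi=\delta/(3N)$. In round $k$, Alice queries $x^k$. If $T(x^k,\tilde g^k)\le\epsilon-\xi$, she outputs $x^k$, and $T(x^k)\le\epsilon$. Otherwise she takes a grid point $x^{k+1}$ that minimizes the model to within $\xi$. By \eqref{round}, $f(x^{k+1})\le f(x^k)-\epsilon+3\xi$. If she has not stopped after $N$ rounds, she outputs $x^{N+1}$. In that case \eqref{descent} gives $T(x^{N+1})\le1-N\epsilon+\delta\le\epsilon$.
\qed

\medskip
The construction for part $ii)$ has three stages.
\begin{enumerate}
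\item We place the leaves of the tree on the graph of a convex function of one variable, which both parties know.
\item Alice takes the chords through her leaves, and Bob takes the tangents at his. By \eqref{parity}, their errors occur at alternating scales.
\item A second variable converts each of the resulting $N+1$ scales into one unit of objective value.
\end{enumerate}

\subsection{Chords and tangents}

Fix $M\ge2$ and put
\[
m=16M,\qquad K=m^2/\delta,\qquad h_i=m^{-i}K^{-\lfloor i/2\rfloor}.
\]
To a leaf $s=(s_1,\ldots,s_D)$ we assign the position and the slope
\[
\theta_s=\sum_{i=1}^Ds_im^{-i},\qquad y_s=\sum_{i=1}^Ds_ih_i.
\]
Both belong to $[1/m,1/2]$. Note that $h_{i+1}\le h_i/m$ and $(M-1)/(m-1)\le1/16$. Hence, if $s$ and $t$ share their first $i$ letters,
\begin{equation}\label{close}
|\theta_s-\theta_t|\le m^{-i}/16,\qquad|y_s-y_t|\le h_i/16.
\end{equation}
Likewise, if $s<t$ lexicographically and their first difference is at position $i$,
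\begin{equation}\label{far}
m^{-i}/2\le\theta_t-\theta_s<Mm^{-i},\qquad h_i/2\le y_t-y_s<Mh_i.
\end{equation}
We add a smallest element $\bot$ with $(\theta_\bot,y_\bot)=(0,0)$ and a largest element $\top$ with $(\theta_\top,y_\top)=(1,1)$. By convention they differ from every leaf at position $1$. For such pairs, \eqref{far} holds with $m$ in place of $M$.

Define the convex function $\gamma$ on $[0,\infty)$ by $\gamma(0)=0$, where $\gamma'$ is the piecewise linear interpolant of all the points $(\theta_s,y_s)$ on $[0,1]$, and $\gamma'=1$ on $[1,\infty)$. For a leaf $t$, let
\[
L_t(\theta)=\gamma(\theta_t)+y_t(\theta-\theta_t),\qquad d(s,t)=\gamma(\theta_s)-L_t(\theta_s)\ge0.
\]

\begin{lemma}\label{lem:breg}
Let $t$ be a leaf, and let $s$ be a leaf, $\bot$ or $\top$. If their first difference is at position $i$, then
\[
\tfrac18m^{-i}|y_s-y_t|\le d(s,t)\le|\theta_s-\theta_t|\,|y_s-y_t|.
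\]
\end{lemma}

\begin{proof}
Assume $s<t$; the other case is symmetric. Then $d(s,t)=\int_{\theta_s}^{\theta_t}(y_t-\gamma')$, which gives the upper bound.

Let $s'$ be the last leaf that shares its first $i$ letters with $s$, or $s'=\bot$ if $s=\bot$. Let $s''\le t$ be its successor. Both $s''$ and $t$ first differ from $s'$ at position $i$. On $[\theta_{s'},\theta_{s''}]$ the integrand is affine and nonnegative, so
\[
d(s,t)\ge\tfrac12(\theta_{s''}-\theta_{s'})(y_t-y_{s'})\ge\tfrac14m^{-i}(y_t-y_{s'}).
\]
By \eqref{close} and \eqref{far}, $y_{s'}-y_s\le y_t-y_{s'}$. Hence $y_t-y_{s'}\ge(y_t-y_s)/2$.
\qed
\end{proof}

Let $\varphi$ be the piecewise linear interpolant of $\gamma$ at the nodes $\theta_s$ with $s\in S_A\cup\{\bot,\top\}$, continued by $\varphi=\gamma$ on $[1,\infty)$. This function is convex and is known to Alice. Writing $\theta^*=\theta_{s^*}$, we have $\varphi\ge\gamma\ge L_t$ and $\varphi(\theta^*)=\gamma(\theta^*)$.

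For $t\in S_B\setminus\{s^*\}$, let $2k(t)$ be the position of its first difference from $s^*$. Put $k(s^*)=N+1$. The relevant scales are the decreasing numbers
\[
a_k=\frac{m^{-4k}K^{1-k}}{256},\qquad k=1,\ldots,N+1.
\]

\begin{lemma}\label{lem:scales}
Let $t\in S_B$ and $k=k(t)$.
\begin{enumerate}[i)]
\item One has $d(s^*,t)<\delta a_k$.
\item If $\theta\ge0$ satisfies $L_t(\theta)\ge L_{s^*}(\theta)$ and $|\theta-\theta^*|\ge m^{-2N-2}/8$, then $\varphi(\theta)-L_t(\theta)\ge a_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part $i)$ is trivial for $t=s^*$. Otherwise, Lemma \ref{lem:breg} and \eqref{far} give
\[
d(s^*,t)<M^2m^{-2k}h_{2k}=(m^2/K)\,a_k=\delta a_k.
\]

For part $ii)$, put $b=h_{2k-1}/(16m)$. We claim that
\begin{equation}\label{wedge}
\varphi(\theta)-L_t(\theta)\ge b\left(|\theta-\theta^*|-m^{-2k}/16\right)\qquad\text{for all }\theta\ge0.
\end{equation}
Consider first a node $\theta_s$ of $\varphi$, where the left side equals $d(s,t)$. Suppose that $s$ first differs from $s^*$ at a position $i<2k$. Then it also first differs from $t$ at $i$, and $|\theta_s-\theta^*|\le m^{1-i}$. By Lemma \ref{lem:breg} and \eqref{far},
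\[
d(s,t)\ge m^{-i}h_i/16\ge b\,|\theta_s-\theta^*|.
\]
By \eqref{parity}, the first difference cannot be at position $2k$. In the remaining cases, $s=s^*$ or $s$ shares its first $2k$ letters with $s^*$, and the right side of \eqref{wedge} is nonpositive by \eqref{close}.

Between consecutive nodes, the left side of \eqref{wedge} is affine and the right side is convex. On $[1,\infty)$, the left side has slope $1-y_t\ge1/2\ge b$. This proves \eqref{wedge}.

Now let $\theta$ be as in $ii)$. If $t\ne s^*$, then $L_t(\theta)\ge L_{s^*}(\theta)$ and Lemma \ref{lem:breg} yield
\[
(y_t-y_{s^*})(\theta-\theta^*)\ge d(s^*,t)\ge\tfrac18m^{-2k}|y_t-y_{s^*}|,
\]
so $|\theta-\theta^*|\ge m^{-2k}/8$. If $t=s^*$, this inequality is assumed. In both cases the right side of \eqref{wedge} is at least $bm^{-2k}/16=a_k$.
\qed
\end{proof}

\subsection{A family of examples to prove optimality}

Consider the concave nondecreasing function $\chi$ and the convex function $\beta$ given on $[0,\infty)$ by
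\[
\chi(a)=\sum_{k=1}^{N+1}\min\{1,a/a_k\},\qquad\beta(r)=\max_{0\le a\le a_1}\{\chi(a)-ra\},
\]
and let $\varrho=\sum_{k=1}^{N+1}1/a_k$. The function $\beta$ is piecewise linear, nonnegative and $a_1$-Lipschitz, with $\beta(0)=N+1$. Since $\chi$ has a supergradient in $[0,\varrho]$ at every point,
\begin{equation}\label{chi}
\chi(a)=\min_{0\le r\le\varrho}\{ra+\beta(r)\},\qquad0\le a\le a_1.
\end{equation}

For $u,r\ge0$, let $p(u,r)=r\varphi(u/r)$ if $r>0$, and $p(u,0)=u$. This is a maximum of finitely many linear forms, one for each piece of $\varphi$. Put $v_t=(y_t,L_t(0))$, so that $\langle v_t,(u,r)\rangle=rL_t(u/r)$ for $r>0$. For $x=(u,r)$, define
\[
F_1(x)=p(u,r)+\beta(r)\quad\text{on }[0,\varrho]^2,\qquad
F_2(x)=\max_{t\in S_B}\langle v_t,x\rangle\quad\text{on }\mathbb R^2.
\]
These are piecewise linear convex functions, known to Alice and Bob respectively. The pieces of $\varphi$ and the tangents $L_t$ have slopes in $[0,1]$ and intercepts in $[-1,0]$, so both functions are $2$-Lipschitz. Moreover $p\ge F_2$ on the square. Thus $F=F_1-F_2$ satisfies
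\begin{equation}\label{range}
F\ge0,\qquad F(0)=N+1.
\end{equation}
Call $x=(u,r)$ \emph{revealing} if $r>0$ and $|u/r-\theta^*|<m^{-2N-2}/8$. By \eqref{far}, $s^*$ is then the unique leaf whose position is nearest to $u/r$.

\begin{proposition}\label{prop:gap}
For the decomposition $F_1-F_2$ on $[0,\varrho]^2$, every point $x$ that is not revealing has $T(x)>1-\delta$.
\end{proposition}

\begin{proof}
Let $x=(u,r)$ and $g\in\partial F_2(x)$. Write $g=\sum_tq_tv_t$ as a convex combination of vectors that attain the maximum in $F_2(x)$. Let $k$ be the least value of $k(t)$ with $q_t>0$.

We have $p(x)-F_2(x)\ge ra_k$. For $r>0$ this follows from Lemma \ref{lem:scales} $ii)$, and for $r=0$ from $p\ge F_2$. Therefore
\[
F_1(x)-\langle g,x\rangle=F(x)\ge ra_k+\beta(r)\ge\chi(a_k).
\]
Next let $a=\sum_tq_td(s^*,t)$. Lemma \ref{lem:scales} $i)$ gives $0\le a<\delta a_k$. For $r'\in[0,\varrho]$, the point $z=r'(\theta^*,1)$ is feasible, and
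\[
F_1(z)-\langle g,z\rangle=r'a+\beta(r').
\]
By \eqref{chi}, some $r'$ makes this equal to $\chi(a)$. Each summand of $\chi$ is nondecreasing, so keeping only the $k$th one gives
\[
T(x,g)\ge\chi(a_k)-\chi(a)\ge1-a/a_k>1-\delta.
\]
\qed
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:main} ii).}
It suffices to treat $n=2$, since adding variables on which neither function depends leaves $T$ unchanged. Let $X=\delta^{1/6}\Lambda^{1/(6N+6)}$ and $M=\lfloor X/16\rfloor$. If $M<2$, the claimed bound is negative. Otherwise, set
\[
f_i(x)=\frac{F_i(\varrho x)}{N+1}\quad(i=1,2),\qquad x^1=0.
\]
By \eqref{range}, $f(x^1)-f^\star\le1$. The Lipschitz constants are at most
\[
\frac{2\varrho}{N+1}\le\varrho\le\frac{2}{a_{N+1}}=512\,m^{6N+4}\delta^{-N}\le(m^6/\delta)^{N+1}\le\Lambda,
\]
where we used $32\le m\le X$. Hence $(f_1,f_2)\in\mathcal D_2(\Lambda)$ for every choice of the pointers.

The rescaling divides the gap by $N+1$. By Proposition \ref{prop:gap}, an output with $T(x)\le(1-\delta)/(N+1)$ makes $\varrho x$ revealing, and so tells Alice $s^*$. Lemma \ref{lem:pc} now gives $2/3\le8(C+1)/M$. Thus $C\ge M/12-1\ge X/200-2$.
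\qed

\subsection{Oracles with exact arithmetic}

The same examples give a lower bound that makes no reference to bits. An \emph{exact query} to $f_2$ specifies $x\in\mathbb R^2$ and $\tau>0$. It returns $f_2(x)$, the lexicographically smallest element of $\partial f_2(x)$, and the proximal point $\mathrm{prox}_{\tau f_2}(x)$.

\begin{corollary}
There is an absolute constant $c>0$ with the following property. Suppose that a randomized algorithm knows $f_1$ and makes $N$ successive batches of $J\ge1$ exact queries to $f_2$. If it achieves $T(x)\le(1-\delta)/(N+1)$ with probability at least $2/3$ on every problem in $\mathcal D_2(\Lambda)$ with $x^1=0$, then
\[
cNJ\log\Lambda\ge\frac{\delta^{1/6}}{200}\,\Lambda^{1/(6N+6)}-2.
\]
\end{corollary}

\begin{proof}
In our examples, $f_2$ is the support function of a polygon $P$. Its vertices belong to a set $V$ of at most $M^D\le\Lambda$ points that both parties know. We show that an exact query can be simulated with $O(\log\Lambda)$ bits.

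The returned subgradient is a vertex $v$ of $P$, and $f_2(x)=\langle v,x\rangle$. Given $P$, this vertex is determined by the signs of $\langle x,v'-v''\rangle$ for $v',v''\in V$.

The proximal point is $x-\tau\Pi_P(x/\tau)$, where $\Pi_P$ is the projection onto $P$. Draw the line through every two points of $V$, and its perpendiculars at those two points. Given $P$, the position of $x/\tau$ relative to these lines determines the smallest face of $P$ that contains the projection.

Both arrangements have $O(\Lambda^2)$ lines, and hence $O(\Lambda^4)$ cells of all dimensions. Alice names the two relevant cells. Bob names $v$, and either lists the at most two vertices of the face or says that it is two-dimensional. Alice can then compute the answer exactly. The proof of Theorem \ref{thm:main} $ii)$ applies to the resulting protocol.
\qed
\end{proof}

In particular, no batch size that is independent of $\Lambda$ improves on $1/(N+1)$ uniformly over planar problems.

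\section{Improving on the DCA with long messages}\label{sec:batch}

We now give a protocol that performs many DCA-type steps per round. Alice requests subgradients in advance, on a net adapted to a sublevel set of the current model. She needs a new batch only after many steps or a large increase in the volume of this set.

We use John's theorem \cite{John}: every convex body $B\subset\mathbb R^n$ satisfies $c+E\subseteq B\subseteq c+nE$ for some point $c$ and some ellipsoid $E$ centered at the origin. Normalizing sublevel sets in this way is a standard device in the theory of the Monge--Amp\`ere equation \cite{Gut}.

\begin{theorem}\label{thm:batch}
Let $N\ge1$, $\Lambda\ge2$, $\epsilon\in(0,1)$ and
\[
\Gamma=(24n/\epsilon)^{4(n+1)/\epsilon}\,(6n^2\Lambda/\epsilon)^n.
\]
Then $C_n(N,\epsilon,\Lambda)=O\big(nN\,17^n\,\Gamma^{4n/N}\log(n\Lambda/\epsilon)\big)$.
\end{theorem}

This implies Theorem \ref{thm:main} $iii)$. For fixed $n$ and $\epsilon\ge1/(2N+2)$, the bound is polynomial in $N$ and $\Lambda^{1/N}$.

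\begin{proof}
Take $\xi=\epsilon/8$. For the analysis, assume $f^\star=0$.

\emph{The iteration.} Suppose that Alice has the answer to a query at $x^k$, with model $\psi_k$. If $T(x^k,\tilde g^k)\le\epsilon-\xi$, she outputs $x^k$. Otherwise she takes step $k$. She forms
\[
B_k=\{z\in Q:\psi_k(z)\le\min_Q\psi_k+\epsilon/2\},
\]
finds $c_k$ and $E_k$ with $c_k+E_k\subseteq B_k\subseteq c_k+nE_k$, and chooses a grid point
\begin{equation}\label{deep}
x^{k+1}\in c_k+\tfrac12E_k.
\end{equation}
By \eqref{round}, $\psi_k\le f(x^k)-3\epsilon/8$ on $B_k$, and $f(x^{k+1})\le f(x^k)-\epsilon/4$. Hence there are at most $4/\epsilon$ steps, and $\psi_k\le1$ on $B_k$.

Contracting $Q$ towards a minimizer of $\psi_k$ shows that $B_k$ contains a cube of side $\epsilon/(6\Lambda\sqrt n)$. Thus $E_k$ contains the ball of radius $\rho=\epsilon/(12n^{3/2}\Lambda)$ about the origin, and is contained in the ball of radius $\sqrt n/2$. Rounding a point of $Q$ to the grid moves it by at most $\rho/4$.

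\emph{Consecutive ellipsoids.} Put $\alpha=24n/\epsilon$. We claim that, if steps $k$ and $k+1$ are taken,
\begin{equation}\label{nest}
E_k\subseteq\alpha E_{k+1},\qquad c_{k+1}-c_k\in\alpha E_{k+1}.
\end{equation}
The function $A=\psi_{k+1}-\psi_k$ is affine on $Q$. By \eqref{round}, $\psi_{k+1}\ge-\xi$ on $Q$, so $A\ge-1-\xi$ on $B_k$. Also $A(x^{k+1})=f(x^{k+1})-\psi_k(x^{k+1})\le\xi$.

The set $Z=x^{k+1}+\frac12E_k$ is contained in $B_k$ and is symmetric about $x^{k+1}$. Reflection in this point gives $A\le1+3\xi$ on $Z$. Therefore
\[
\psi_{k+1}-\min_Q\psi_{k+1}\le2+4\xi\le3\quad\text{on }Z.
\]
Let $z$ minimize $\psi_{k+1}$. By convexity, $z+\frac\epsilon6(Z-z)\subseteq B_{k+1}$. Since $z\in B_{k+1}$ too, we get $Z-z\subseteq(12n/\epsilon)E_{k+1}$. Taking differences of points of $Z$ proves the first part of \eqref{nest}. The second follows from $c_k\in Z$ and $z-c_{k+1}\in nE_{k+1}$.

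\emph{The batches.} Assume $N\ge2$ and let $R=\Gamma^{1/(N-1)}$. By \eqref{nest}, the ellipsoids $\hat E_k=\alpha^kE_k$ increase with $k$. Define
\[
\Psi_k=\alpha^k\vol\hat E_k=\alpha^{(n+1)k}\vol E_k.
\]
The bounds on the number of steps and on $E_k$ give $\Psi_k\le\Gamma\Psi_1$.

The first round is the query at $x^1$. Alice then requests a batch at step $1$. She requests another at step $k$ if $\Psi_k>R\Psi_j$, where $j$ is the step of the latest batch. Since $R^{N-1}=\Gamma$, there are at most $N-1$ batches.

To form the batch at step $j$, she covers $c_j+2RE_j$ by translates of $E_j/(4R)$. By the usual volume bound, $(1+16R^2)^n$ translates suffice. She rounds the centers that lie in $Q$ to the grid, and queries all of them.

We check that this batch contains a point satisfying \eqref{deep} whenever $k\ge j$ and $\Psi_k\le R\Psi_j$. In that case $\alpha^{k-j}\le R$, so $E_j\subseteq RE_k$. Also $\hat E_j\subseteq\hat E_k$ and $\vol\hat E_k\le R\vol\hat E_j$. Comparing semi-axes in coordinates where $\hat E_j$ is a ball gives $\hat E_k\subseteq R\hat E_j$. Hence, by \eqref{nest},
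\[
c_k-c_j\in\sum_{i=j}^{k-1}\alpha^{-i}\hat E_{i+1}\subseteq R\sum_{i=j}^{k-1}\alpha^{j-i}E_j\subseteq2RE_j.
\]
So one of the centers lies in $c_k+E_j/(4R)\subseteq c_k+\frac14E_k\subseteq Q$. After rounding, it satisfies \eqref{deep}, and Alice takes it as $x^{k+1}$.

There are at most $N\,17^nR^{2n}\le N\,17^n\Gamma^{4n/N}$ queries in total. If $N=1$, Alice instead queries $x^1$ and the whole grid, which has at most $(50n^2\Lambda/\epsilon)^n\le\Gamma$ points, and runs the iteration on her own.
\qed
\end{proof}

\subsection{The univariate case}

On the line, Alice can list the useful steps before she learns anything about $f_2$.

\medskip\noindent{\it Proof of Theorem \ref{thm:main} iv).}
Take $\xi=\epsilon/8$. For $z\in[0,1]$, let $z^+$ and $z^-$ minimize
\[
\frac{f_1(w)-f_1(z)+\epsilon/2}{|w-z|}
\]
over the grid points $w>z$ and $w<z$, respectively, when such points exist. Alice queries all points that can be reached from $x^1$ by at most $2/\epsilon$ moves $z\mapsto z^\pm$. There are at most $2^{2/\epsilon+1}$ of them.

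Let $g$ be Bob's subgradient at $z$, and suppose $T(z,g)>3\epsilon/4$. Then some grid point $w\neq z$ satisfies $f_1(z)-f_1(w)+g(w-z)>\epsilon/2$. Equivalently, the displayed ratio is less than $g\,\mathrm{sign}(w-z)$. The same is then true of whichever of $z^\pm$ lies on the side of $w$. By \eqref{descent}, that move lowers $f$ by more than $\epsilon/2$.

Fewer than $2/\epsilon$ such moves can be made in succession from $x^1$. So some queried point has $T(z,g)\le3\epsilon/4$. Alice outputs the queried point with the least $T(z,\tilde g)$. Its gap is at most $3\epsilon/4+2\xi=\epsilon$.
\qed

\section{Optimality of the DCA in high dimension under a weaker termination criterion}\label{sec:high}

The planar examples have large Lipschitz constants, and the gap $T$ requires an exact subgradient of $f_2$. In high dimension neither feature is needed.

Let $G_i(x,g)=f_i(x)+f_i^*(g)-\langle g,x\rangle$, where $f_i^*$ is the convex conjugate. This is the least $\eta$ for which $g$ is an $\eta$-subgradient of $f_i$ at $x$. Note that $G_1(x,g)=T(x,g)$. For $\kappa\in[1,\infty)$, put
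\[
T_\kappa(x)=\inf_{g\in\mathbb R^n}\{G_1(x,g)+\kappa G_2(x,g)\}\le T(x).
\]
The choice $\kappa=1$ treats the two components symmetrically.

\begin{theorem}\label{thm:high}
Let $N\ge1$, $\Lambda\ge2$, $\kappa\ge1$, $\delta\in(0,1)$ and $\omega=(N+1+N/\kappa)^{-1}$.
\begin{enumerate}[i)]
\item The DCA with rounded messages achieves $T_\kappa(x)\le(1+\delta)\omega$ on $\mathcal D_n(\Lambda)$ in $N$ rounds, at cost $O(nN\log(nN\kappa\Lambda/\delta))$.
\item Let $\Lambda\ge6\kappa$ and let $x^1$ be the center of $Q$. Every $N$-round protocol that achieves $T_\kappa(x)\le(1-\delta)\omega$ on $\mathcal D_n(\Lambda)$, with probability at least $2/3$, has cost at least
\[
\frac\delta{24}\exp\left(\frac{n\delta^2}{512\,\kappa^2(2N+1)^4}\right)-2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $i)$, take $\xi=\delta\omega/(10N\kappa)$ and perform $N$ rounded DCA steps as in Section \ref{sec:plane}, without stopping. Bob also reports $f_2(x^k)-f_2(x^1)$ to within $\xi$. Put $t_k=G_1(x^k,g^k)$ and $d_k=G_2(x^{k+1},g^k)$, where $g^{N+1}\in\partial f_2(x^{N+1})$ is arbitrary. Then $G_1(x^{k+1},g^k)\le2\xi$ and
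\[
f(x^k)-f(x^{k+1})=t_k+d_k-G_1(x^{k+1},g^k).
\]
Together with \eqref{descent}, this gives
\[
\sum_{k=1}^{N+1}t_k+\sum_{k=1}^Nd_k\le1+2N\xi,\qquad T_\kappa(x^k)\le t_k,\qquad T_\kappa(x^{k+1})\le2\xi+\kappa d_k.
\]
Alice knows $t_1,\ldots,t_N$ and $d_1,\ldots,d_{N-1}$ to within $3\xi$. She outputs $x^k$ if her estimate of some $t_k$ is at most $\omega$, or $x^{k+1}$ if her estimate of some $d_k$ is at most $\omega/\kappa$. If neither happens, then $t_{N+1}+d_N\le\omega+\omega/\kappa+8N\xi$, and she outputs $x^{N+1}$. In every case, the output has $T_\kappa\le\omega+10N\kappa\xi=(1+\delta)\omega$.

For $ii)$, let $D=2N+1$, $\mu=\delta/(8\kappa D)$ and $M=\lfloor\exp(n\mu^2/(8D^2))\rfloor$. We may assume $M\ge2$, which implies $n\ge D$. Put $l=\lfloor n/D\rfloor\ge n/(2D)$.

By Hoeffding's inequality, two independent uniform vectors from $\{\pm l^{-1/2}\}^l$ have an inner product of absolute value more than $\mu$ with probability at most $2e^{-l\mu^2/2}\le2M^{-2D}$. A union bound therefore gives $M^D$ unit vectors in $\mathbb R^l$ with pairwise inner products in $[-\mu,\mu]$. Use a separate block of $l$ coordinates for each level $1,\ldots,D$ of the tree, and assign distinct such vectors $e_v$ to the nodes $v$ of that level.

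Let $\omega_i=\omega$ for odd $i$ and $\omega_i=\omega/\kappa$ for even $i$. Put $W_i=\omega_1+\cdots+\omega_i$, so that $W_0=0$ and $W_D=1$. For a leaf $s$, define the unit vector
\[
X_s=\sum_{i=1}^D\sqrt{\omega_i}\,e_{(s_1,\ldots,s_i)},
\]
and let $X_\emptyset=0$ for the empty word. If the longest common prefix of $s$ and $t$ has length $i$, then
\begin{equation}\label{ip}
|\langle X_s,X_t\rangle-W_i|\le\mu.
\end{equation}
We work on $[-1,1]^n$ with starting point $0$. Mapping this cube to $Q$ doubles Lipschitz constants and preserves $T_\kappa$. Let $P=\co\{X_s:s\in S_A\cup\{\emptyset\}\}$ and
\[
f_1(x)=(1+2\kappa)\dist(x,P),\qquad f_2(x)=\max_{t\in S_B}\langle X_t,x\rangle.
\]
Since $f_2(x)\le1+\dist(x,P)$, we have $f\ge-1$ and $f(0)=0$. So the rescaled problem belongs to $\mathcal D_n(6\kappa)$.

Given her output $x$, Alice writes its projection onto $P$ as a convex combination $\bar x=\sum_sp_sX_s$. If $G_2(x,g)<\infty$, then $g=\sum_{t\in S_B}q_tX_t$ is also a convex combination, and $f_2^*(g)=0$. With $\rho=\|x-\bar x\|$,
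\[
G_1(x,g)\ge2\kappa\rho+\langle g,X_{s^*}-\bar x\rangle,\qquad
G_2(x,g)\ge\langle X_{s^*}-g,\bar x\rangle-2\rho.
\]
Consequently,
\[
G_1(x,g)+\kappa G_2(x,g)\ge\sum_{s,t}p_sq_t\big[\langle X_t,X_{s^*}-X_s\rangle+\kappa\langle X_{s^*}-X_t,X_s\rangle\big].
\]
Let $i$ and $j$ be the lengths of the prefixes that $s$ and $t$ share with $s^*$. By \eqref{parity}, $i\ne j$ unless $s=t=s^*$, in which case the bracket is zero. If $i\neq j$, the longest common prefix of $s$ and $t$ has length $\min\{i,j\}$. By \eqref{ip}, the bracket is then at least
\[
\max\{W_j-W_i,0\}+\kappa\max\{W_i-W_j,0\}-2(1+\kappa)\mu.
\]
If $i<j$, then $i$ is even and $W_j-W_i\ge\omega$. If $j<i$, then $j$ is odd and $W_i-W_j\ge\omega/\kappa$. As $2(1+\kappa)\mu\le\delta/(2D)\le\delta\omega/2$, we obtain
\[
T_\kappa(x)\ge\omega\,(1-p_{s^*}-\delta/2).
\]
A successful output thus has $p_{s^*}\ge\delta/2$. By sampling from $p$, Alice names $s^*$ with probability at least $\delta/3$. Lemma \ref{lem:pc} gives $C\ge\delta M/24-1$, which implies the stated bound.
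\qed
\end{proof}

\begin{corollary}
If $\delta\in(0,1)$, $\Lambda\ge12/\delta$ and $\epsilon\le(1-\delta)/(N+1)$, then
\[
C_n(N,\epsilon,\Lambda)\ge\frac\delta{48}\exp\left(\frac{n\delta^4}{8192\,(2N+1)^4}\right)-2.
\]
\end{corollary}

\begin{proof}
For $\kappa=2/\delta$ one has $(1-\delta)/(N+1)\le(1-\delta/2)\omega$. Since $T_\kappa\le T$, we may apply Theorem \ref{thm:high} $ii)$ with $\delta/2$ in place of $\delta$.
\qed
\end{proof}

\section{Conclusion}

The nonsmooth rate of \cite{AKZ}, including its constant, marks a threshold for all methods that handle the two components separately. For a fixed number $N$ of rounds, improving on it takes $\Lambda^{\Theta(1/N)}$ bits in each fixed dimension $n\ge2$ as $\Lambda\to\infty$. For a sufficiently large fixed $\Lambda$, it takes exponentially many bits as $n\to\infty$.

Two questions remain open. The first is the precise exponent of $\Lambda$, which we have placed between $1/(6N+6)$ and $4n^2/N$. The second is whether the threshold $1/(2N+1)$ for the symmetric criterion $T_1$, proved here only in high dimension, also holds in some fixed dimension.

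\end{document}
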